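# On the Ordering of Delay-Optimal Code Rates over a Gilbert–Elliott Erasure Channel

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper asks how the best code rate for a queued link moves when the performance criterion changes. The link sends random linear codes of a fixed length, with retransmissions, over a Gilbert–Elliott erasure channel with positive memory. Arrivals are Bernoulli and packet lengths are geometric. We prove that every rate above the throughput-optimal one yields stochastically larger delay and queue length, and that the rate with the fastest tail decay is nondecreasing in the load. Under an explicit determinant condition, the optimal rate is also nonincreasing in the deadline and in the buffer threshold. Without that condition, it can alternate between two values arbitrarily many times. The results hold at every block length. A three-state example shows that the first one does not extend to general Markov channels.

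## I. Introduction

A link that uses short codewords must balance the payload of each block against the risk of having to send it again. When the transmitter always has data, the right balance is the one that maximizes throughput. When packets arrive at random and must leave quickly, the timing of decoding failures matters as well. On a channel with memory, changing the code rate alters both the mean and the correlation of the service process. Each deadline, buffer size and load may then call for its own rate.

Parag, Chamberland, Pfister and Narayanan [1], [2] introduced a Markov model in which these effects can be computed exactly. Their example in [1] has block length 114. Throughput peaks at 87 information bits per block, whereas 83 bits minimize the overflow probability at all five thresholds they test. A similar insensitivity to the threshold is reported for error channels in [3], [4]. In [5], the best rate is seen to drop slightly as the target quantile of a first-passage time grows. These observations are numerical. The effective-capacity literature [6], [7] also optimizes rates, but its criterion is an asymptotic decay exponent.

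Queueing theory offers comparison results that go back to Ross's conjecture [8]. They typically order workloads in the increasing convex sense [9], [10], which does not compare individual tail probabilities, or they compare a modulated system with its averaged version [11]. Moreover, a larger service variance at the same mean need not produce a larger delay [12]. To our knowledge, no earlier result orders the rates that are optimal for different criteria in the model of [1].

In this article, we establish such an ordering for two-state channels with positive memory and a fixed block length. Exceeding the throughput-optimal rate never improves any tail probability of the delay or the queue (Theorem IV.1). For the queue, this remains true under Poisson arrivals (Proposition IV.3). The rate with the fastest tail decay is nondecreasing in the load (Theorem IV.5). Finally, if certain $2\times2$ determinants are nonnegative, relaxing the deadline or enlarging the threshold can only *lower* the optimal rate (Theorem IV.7). Two computations can then certify one rate for infinitely many thresholds. Section V verifies the determinant condition for the example of [1]. It also shows that neither this condition nor the restriction to two states can simply be dropped.

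We use total positivity [13] and the single-crossing approach to comparing optimizers [14]. The main new step is identity (14). It expresses the change in the delay distribution, as one code is deformed into another, as a product of power series with nonnegative coefficients.

## II. Channel Model and Coding

The channel state $C_n\in\{b,g\}$ is a stationary Markov chain with transition matrix

$$\mathbf P=\begin{bmatrix}1-\alpha&\alpha\\ \beta&1-\beta\end{bmatrix}$$

and stationary law $\pi=(\beta,\alpha)/(\alpha+\beta)$. Given the states, bits are erased independently, with probability $\varepsilon_c$ in state $c$. Throughout, we assume

$$\alpha,\beta>0,\qquad \lambda=1-\alpha-\beta>0,\qquad 0\le\varepsilon_g<\varepsilon_b\le1 .$$

Packet lengths are independent and geometric with parameter $\rho\in(0,1)$. Each packet is cut into segments of $K$ bits, where $1\le K\le N$ and the block length $N$ is fixed. Every transmission uses a fresh, uniformly random binary $(N-K)\times N$ parity-check matrix with maximum-likelihood decoding. Failed segments are sent again at once. By [1], a block with $e$ erasures completes the head packet with probability

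$$f_K(e)=\rho_K\prod_{i=0}^{e-1}\bigl(1-2^{\,i-(N-K)}\bigr),\qquad \rho_K=1-(1-\rho)^K. \tag{1}$$

### A. Erasures and Boundary States

The matrix $\mathbf P$ has the positive stochastic square root $\mathbf P^{1/2}=\mathbf 1\pi+\sqrt\lambda\,(\mathbf I-\mathbf 1\pi)$. We may therefore extend the chain to half-integer times. Block $s$ occupies channel uses $sN+1,\dots,(s+1)N$, and we set $X_s=C_{sN+1/2}$. With this choice, a block and its two boundary states are symmetric under time reversal.

A nonnegative matrix is TP$_2$ if all its $2\times2$ minors are nonnegative. Products of such matrices are TP$_2$, by the Cauchy–Binet formula. For sequences, write $p\le_{\rm lr}q$ if the matrix with rows $p,q$ is TP$_2$. This relation is transitive among nonzero sequences and is preserved by convolution with a Bernoulli law [13].

**Lemma II.1.** *Let $E$ be the number of erasures in block 0, and let $J$ be the number of bad states among $X_0,X_1$. The matrix $\Pr(J=j,E=e)$ is TP$_2$.*

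*Proof.* Let $I$ count the bad states in the pair $(C_1,C_N)$, and let $V$ count those among $C_1,\dots,C_N$. By reversibility, $J,I,V,E$ form a Markov chain.

Given $V=v$, the variable $E$ is a sum of independent Bernoulli variables. Increasing $v$ raises one of their parameters, so $\Pr(E=e\mid V=v)$ is TP$_2$. The same argument applies to $\Pr(J=j\mid I=i)$, since $[\mathbf P^{1/2}]_{bb}>[\mathbf P^{1/2}]_{gb}$. It remains to treat $\Pr(I=i,V=v)$, and we may assume $N\ge2$.

For $1\le v\le N-1$, put $m=v-1$, $n=N-v-1$ and $x=\alpha\beta/((1-\alpha)(1-\beta))$. Counting state paths with $j+1$ bad runs gives

$$\frac{\Pr(I=0,V=v)}{\Pr(I=1,V=v)}=\frac{\alpha}{2(1-\beta)}\cdot\frac{\sum_{j\ge0}\binom mj\binom n{j+1}x^j}{\sum_{j\ge0}\binom mj\binom nj x^j}.$$

As sequences in $j$, we have $\binom mj\le_{\rm lr}\binom{m+1}j$ and $\binom n{j+1}\le_{\rm lr}\binom nj$. By Cauchy–Binet, the ratio is nonincreasing in $m$. Writing its numerator as $x^{-1}\sum_j\binom m{j-1}\binom nj x^j$ shows in the same way that it is nondecreasing in $n$. It is therefore nonincreasing in $v$.

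Since $V=0$ forces $I=0$ and $V=N$ forces $I=2$, rows 0 and 1 are ordered. Exchanging the names of the states orders rows 1 and 2. ∎

### B. Ordering of Service Matrices

Define $\mathbf B=\mathbf P^N$ and

$$[\mathbf G_K]_{cd}=\mathbb E\bigl[f_K(E)\,\mathbb 1\{X_1=d\}\mid X_0=c\bigr],\qquad \mathbf F_K=\mathbf B-\mathbf G_K .$$

Thus $\mathbf G_K$ describes blocks with a service opportunity, and $\mathbf F_K$ describes blocks without one. By reversibility, these matrices are self-adjoint for $\langle u,v\rangle=\sum_c\pi_cu_cv_c$. An orthonormal basis consists of $\mathbf 1$ and

$$\phi=\Bigl(-\sqrt{\pi_g/\pi_b},\ \sqrt{\pi_b/\pi_g}\Bigr)^{\mathsf T},\qquad \phi_b\phi_g=-1 .$$

In this basis, $\mathbf B$ is $\operatorname{diag}(1,\ell)$ with $\ell=\lambda^N$. A self-adjoint matrix $\mathbf G$ takes the form $\left[\begin{smallmatrix}\mu&h\\h&k\end{smallmatrix}\right]$, where

$$G_{cd}=\pi_d\bigl(\mu+h(\phi_c+\phi_d)+k\phi_c\phi_d\bigr). \tag{2}$$

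For $\mathbf G_K$, the parameter $\mu_K=\mathbb E f_K(E)$ is the throughput in packets per block.

Call a self-adjoint $\mathbf G$ *admissible* if $h>0$ and $0<G_{cd}<B_{cd}$ for all $c,d$. Admissible matrices form a convex set that is closed under multiplication by $\theta\in(0,1]$. Write $\mathbf G\preceq\mathbf G'$ if

$$G'_{gg}/G_{gg}\ \ge\ G'_{gb}/G_{gb}\ \ge\ G'_{bb}/G_{bb}.$$

Rescaling either matrix preserves this relation. If $\mathbf G\preceq\mathbf G'$ and $\mathbf G'-\mathbf G$ has entries of both signs, then

$$G'_{gg}>G_{gg}\quad\text{and}\quad G'_{bb}<G_{bb}. \tag{3}$$

Primes will always mark quantities that belong to $\mathbf G'$.

**Lemma II.2.** *Each $\mathbf G_K$ is admissible, and $\mathbf G_K\preceq\mathbf G_{K'}$ whenever $K<K'$.*

*Proof.* The entrywise bounds hold because $f_K<1$ and because $E=0$ is possible for all boundary states.

Since $\lambda>0$, chains started from $g$ and $b$ can be coupled so that every erasure of the first is an erasure of the second. With positive probability, the first has no erasures and the second has $N$. As $f_K$ is nonincreasing and $f_K(0)>f_K(N)$, we get

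$$h=\sqrt{\pi_b\pi_g}\,\bigl(\mathbb E[f_K(E)\mid X_0=g]-\mathbb E[f_K(E)\mid X_0=b]\bigr)>0 .$$

Finally, the recursion $f_K(e+1)=f_K(e)(1-2^{e-N+K})^+$ gives $f_{K'}\le_{\rm lr}f_K$. By Lemma II.1 and Cauchy–Binet, the ratio $\mathbb E[f_{K'}(E)\mid J=j]/\mathbb E[f_K(E)\mid J=j]$ is nonincreasing in $j$. ∎

## III. Queue Length and Delay

Any admissible $\mathbf G$ defines service indicators $S_s$. Given $X_s=c$, the pair $(X_{s+1},S_s)$ equals $(d,1)$ with probability $G_{cd}$ and $(d,0)$ with probability $F_{cd}$, where $\mathbf F=\mathbf B-\mathbf G$. The queue evolves as

$$Q_{s+1}=W_s+A_s,\qquad W_s=(Q_s-S_s)^+ .$$

The arrivals $A_s$ are i.i.d. and independent of the service. They have mean $\gamma\in(0,1)$ and generating function $a(z)$. Except in Proposition IV.3, they are Bernoulli, so $a(z)=\bar\gamma+\gamma z$ with $\bar\gamma=1-\gamma$. For $\mathbf G=\mathbf G_K$, this is the queue of [1].

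The queue is stable when $\gamma<\mu$, and we then take it to be stationary. Packets are served in order. The delay $D$ of a packet that arrives in block 0 thus has tail

$$T(n)=\Pr(D>n)=\Pr(S_1+\dots+S_n\le W_0),\qquad n\ge0 .$$

For an unstable queue, we set $Q=D=\infty$.

Replacing $\mathbf G$ by $\theta\mathbf G$, with $\theta<1$, deletes service opportunities independently. We call this *thinning*. It can only increase $W_0$ and $D$ along each sample path. For a stable queue, it increases $T(n)$ strictly for every $n\ge1$, since it can turn $D=1$ into $D>n$.

### A. Generating Functions

For a stable queue, define

$$\Phi_c(z)=\mathbb E[z^{Q_0}\mid X_0=c],\qquad \Phi=\sum_c\pi_c\Phi_c,\qquad \Psi=\sum_c\pi_c\phi_c\Phi_c .$$

Let $\Pi$ and $\mathbf q$ be the row vectors with entries $\pi_c\Phi_c$ and $\Pr(Q_0=0,X_0=c)$. The balance equations read

$$\Pi\bigl(z\mathbf I-a(z)(\mathbf G+z\mathbf F)\bigr)=a(z)(z-1)\,\mathbf q\mathbf G .$$

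Set

$$y=\frac{z(1-a(z))}{a(z)(1-z)},\qquad w=y-k+\frac{(1-\ell)z}{1-z},\qquad \Delta=(\mu-y)w+h^2 .$$

Dividing the balance equations by $a(z)(z-1)$ and applying them to $\mathbf 1$ and $\phi$ yields

$$(\mu-y)\Phi+h\Psi=\mu-\gamma,\qquad h\Phi-w\Psi=\eta . \tag{4}$$

Here $\eta=\mathbf q\mathbf G\phi$ does not depend on $z$, and the constant $\mu-\gamma$ is found by letting $z\uparrow1$. Eliminating $\Psi$ gives

$$\Delta\Phi=(\mu-\gamma)w+h\eta. \tag{5}$$

We also need the distributional form of Little's law [15], jointly with the channel state. The events $\{S_{-n+1}+\dots+S_{-1}\le W_{-n}\}$ decrease in $n\ge1$, because $W_{-n}\ge W_{-n-1}-S_{-n}$. Let $\tilde D$ be the last $n$ for which the event occurs. Then $\tilde D$ has the law of $D$, and $Q_0=A_{-1}+\dots+A_{-\tilde D}$. The event $\{\tilde D=n,X_0=c\}$ is independent of $A_{-1},\dots,A_{-n}$. For Bernoulli arrivals, it follows that

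$$\Phi_c=\mathbb E[t^{\tilde D}\mid X_0=c],\qquad t=\bar\gamma+\gamma z, \tag{6}$$

$$\Pr(Q>\tau)=\sum_{n\ge\tau}\binom n\tau\gamma^{\tau+1}\bar\gamma^{\,n-\tau}\,T(n). \tag{7}$$

By analytic continuation, (4) and (5) hold for all $t\in(0,1)$. On this interval, $y=1-\bar\gamma/t$ ranges over $(-\infty,\gamma)$.

### B. The Delay Distribution

As in the classical treatment of two-phase queues [16], the solution is governed by a cubic. With $\kappa=(1-\ell)\bar\gamma$, we have $w=y-k+\kappa y/(\gamma-y)$ and $\Delta=p(y)/(\gamma-y)$, where

$$p(y)=(y-\mu)\bigl[(y-k)(y-\gamma)-\kappa y\bigr]-h^2(y-\gamma).$$

Direct substitution gives

$$p(\gamma)=\kappa\gamma(\mu-\gamma),\qquad p(\mu)=-h^2(\mu-\gamma),\qquad p(1)=\bar\gamma\det\mathbf F. \tag{8}$$

The roots of $p$ therefore satisfy $y_0<\gamma<y_1<\mu<y_2$.

**Lemma III.1.** *Let $\mathbf G$ be admissible with $\mu>\gamma$. Put $\zeta_i=(1-y_i)/\bar\gamma$, and define $\nu_1,\nu_2>0$ by $\nu_1+\nu_2=1$ and $\nu_1y_1+\nu_2y_2=\mu$. Then*

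$$T(n)=\nu_1\zeta_1^n+\nu_2\zeta_2^n,\qquad \Pr(Q>\tau)=\sum_{i=1}^2\nu_i\frac\gamma{y_i}\Bigl(\frac{\gamma\zeta_i}{y_i}\Bigr)^{\tau}. \tag{9}$$

*Moreover, $|\zeta_2|\le\zeta_1<1$, and $\zeta_2$ has the sign of $\det\mathbf F$.*

*Proof.* By (5), $\Phi$ is a quadratic in $y$ with leading coefficient $-(\mu-\gamma)$, divided by $p(y)$. It has no pole at $y_0$, since this point corresponds to $t_0=\bar\gamma/(1-y_0)\in(0,1)$. Hence, for some constants $\nu_i$,

$$\Phi=\sum_{i=1}^2\nu_i\frac{y_i-\gamma}{y_i-y}=\sum_{i=1}^2\nu_i\frac{(1-\zeta_i)t}{1-\zeta_it}.$$

The limits $y\uparrow\gamma$ and $y\to-\infty$ give the two stated equations for the $\nu_i$. Equation (6) now gives $T(n)$. Since $\zeta_2<\zeta_1$ and $T(n)\ge0$ for large odd $n$, we have $|\zeta_2|\le\zeta_1$. Summing (7) gives the queue tail. The sign of $\zeta_2$ follows from (8), because $y_1<\mu<1$. ∎

Two consequences will be used repeatedly:

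$$T(1)=\frac{1-\mu}{\bar\gamma},\qquad \lim_{\tau\to\infty}\Pr(Q>\tau)^{1/\tau}=\frac{\gamma(1-y_1)}{\bar\gamma y_1}. \tag{10}$$

Maximizing throughput is thus the same as optimizing for a deadline of one block. Maximizing $y_1$ gives the fastest tail decay.

## IV. Code-Rate Selection

Assume $\gamma<\max_K\mu_K$. We compare four choices of $K$, always breaking ties in favor of the smallest value:

- $K_{\rm thr}$ maximizes the throughput $\mu_K$.
- $K_D(n)$ minimizes $\Pr(D>n)$, for a deadline $n\ge1$.
- $K_Q(\tau)$ minimizes $\Pr(Q>\tau)$, for a threshold $\tau\ge0$.
- $K_\infty$ maximizes $y_1$ among stable codes.

### A. Rates Above the Throughput Optimum

**Theorem IV.1.** *Let $\mathbf G\preceq\mathbf G'$ be admissible with $\mu'\le\mu$. Then, for all $n,\tau\ge0$,*

$$\Pr(D>n)\le\Pr(D'>n),\qquad \Pr(Q>\tau)\le\Pr(Q'>\tau).$$

*In particular, this holds for any two codes with $K<K'$ and $\mu_{K'}\le\mu_K$.*

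*Proof.* By (7), it suffices to compare delays. We may assume $\mu'>\gamma$. After thinning $\mathbf G$, we may also assume $\mu=\mu'$ and $\mathbf G\ne\mathbf G'$. The difference $\dot{\mathbf G}=\mathbf G'-\mathbf G$ then has entries of both signs, so (3) gives $\dot G_{gg}>0>\dot G_{bb}$.

Move along the segment $\mathbf G+\theta\dot{\mathbf G}$, $0\le\theta\le1$, and let dots denote derivatives in $\theta$. Every matrix on the segment is admissible, and $\dot\mu=0$. The roots of $p$ are simple, so $T(n)$ and $\Phi$ are smooth in $\theta$. By (4), so are $\Psi$ and $\eta$. Differentiating (4) gives

$$(\mu-y)\dot\Phi+h\dot\Psi=-\dot h\Psi,\qquad h\dot\Phi-w\dot\Psi=\dot\eta-\dot h\Phi-\dot k\Psi .$$

Multiply the first equation by $w$ and the second by $h$, add them, and use $w\Psi=h\Phi-\eta$. The result is $\Delta\dot\Phi=\dot h\eta+h\dot\eta-hU$, where by (2)

$$U=2\dot h\Phi+\dot k\Psi=\frac{\dot G_{bb}}{\phi_b}\,\Phi_b+\frac{\dot G_{gg}}{\phi_g}\,\Phi_g. \tag{11}$$

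Both weights on the right are positive. By (6), $U$ is therefore a power series in $t$ with nonnegative coefficients.

The quantity $\dot h\eta+h\dot\eta$ does not depend on $t$, and $\Delta$ vanishes at $t_0$. Hence

$$\Delta\dot\Phi=-h\bigl(U(t)-U(t_0)\bigr). \tag{12}$$

Substituting $y=1-\bar\gamma/t$ into the factored form of $p$ gives

$$(1-t)\Delta=\frac{\bar\gamma^2\,(t-t_0)(1-\zeta_1t)(1-\zeta_2t)}{t_0\,t^2}. \tag{13}$$

Since $\sum_nT(n)t^n=(1-\Phi)/(1-t)$, we arrive at

$$\sum_{n\ge0}\dot T(n)\,t^n=\frac{h\,t_0}{\bar\gamma^2}\cdot\frac{t^2}{(1-\zeta_1t)(1-\zeta_2t)}\cdot\frac{U(t)-U(t_0)}{t-t_0}. \tag{14}$$

The coefficients of the middle factor have the form $(\zeta_1^j-\zeta_2^j)/(\zeta_1-\zeta_2)$. They are nonnegative because $|\zeta_2|\le\zeta_1$. The last factor has nonnegative coefficients because $t_0>0$. Thus $\dot T(n)\ge0$, and integrating over $\theta$ completes the proof. ∎

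**Corollary IV.2.** *The expectation of any nonnegative, nondecreasing function of $D$, or of $Q$, is minimized by some $K\le K_{\rm thr}$. Moreover, $K_D(n)$, $K_Q(\tau)$ and $K_\infty$ never exceed $K_{\rm thr}$.*

The comparison of queues also holds for the Poisson traffic used in [3].

**Proposition IV.3.** *Suppose that $A_s$ is Poisson with mean $\gamma$. If $\mathbf G\preceq\mathbf G'$ are admissible and $\mu'\le\mu$, then $\Pr(Q>\tau)\le\Pr(Q'>\tau)$ for all $\tau$.*

*Proof.* Reduce to $\mu=\mu'>\gamma$ and use the same segment. We replace (13) by the standard factorization for M/G/1-type chains [17].

Write $a(z)(\mathbf G+z\mathbf F)=\sum_n\mathbf A_nz^n$. The matrix $\boldsymbol\Gamma$ of first passage to the next lower queue level is positive and stochastic, and it satisfies $\boldsymbol\Gamma=\sum_n\mathbf A_n\boldsymbol\Gamma^n$. Consequently,

$$z\mathbf I-a(z)(\mathbf G+z\mathbf F)=(\mathbf I-\mathbf L(z))(z\mathbf I-\boldsymbol\Gamma),\qquad \mathbf L(z)=\sum_{n\ge1}\mathbf A_n\sum_{i<n}z^i\boldsymbol\Gamma^{n-1-i}.$$

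Taking $z=1$ shows that $\pi(\mathbf I-\mathbf L(1))$ is a multiple of the stationary law of $\boldsymbol\Gamma$. Its entries sum to $\mu-\gamma>0$, so $\mathbf L(1)$ has spectral radius below one. Let $z_0\in(-1,1)$ be the second eigenvalue of $\boldsymbol\Gamma$. Taking determinants gives

$$(1-z)\Delta=(z-z_0)\det(\mathbf I-\mathbf L(z))/a(z)^2 .$$

Thus $z_0$ is the only zero of $\Delta$ in the open unit disc, and it is simple. It varies smoothly with $\theta$. By (5), so does $\Phi=(\mu-\gamma)(w(z)-w(z_0))/\Delta$. The derivation of (12) applies in the variable $z$ and yields

$$\sum_{\tau\ge0}z^\tau\,\partial_\theta\Pr(Q>\tau)=\frac{h\,a(z)^2}{\det(\mathbf I-\mathbf L(z))}\cdot\frac{U(z)-U(z_0)}{z-z_0}.$$

The first factor has nonnegative coefficients, since $1/\det(\mathbf I-\mathbf L)=\exp\bigl(\sum_{j\ge1}\operatorname{tr}(\mathbf L^j)/j\bigr)$. By (11), it remains to show that the law $(r_n)$ of $Q_0$ given $X_0=c$ satisfies

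$$\sum_{j\ge0}z_0^j\,r_{n+1+j}\ge0\qquad\text{for all } n\ge0 .$$

A Poisson law of mean $m$ has this property. Indeed, these sums are the coefficients of $\int_0^1me^{m(xz+(1-x)z_0-1)}\,dx$. The property passes to mixtures and to weak limits.

The class of mixed Poisson laws is closed under adding an independent Poisson variable. It is also closed under $Q\mapsto(Q-1)^+$, as one sees by deleting the first point of a Poisson process on an interval. Given the sequence $(X_s,S_s)$, a queue started empty therefore stays mixed Poisson. Moving its starting time to $-\infty$ proves the claim. ∎

### B. Dependence on the Load

We return to Bernoulli arrivals. For $\sigma\ge1$, let

$$\mathbf M(\sigma)=\mathbf G+\sigma(\mathbf I-\mathbf B).$$

This self-adjoint matrix has negative off-diagonal entries. Its least eigenvalue $\Lambda(\sigma)$ is thus simple, with a positive eigenvector $\psi=\mathbf 1-\xi\phi$. Working in the basis $(\mathbf 1,\phi)$, we find

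$$\xi=\frac{\mu-\Lambda}h\in(0,|\phi_b|),\qquad \partial_\sigma\Lambda=\frac{(1-\ell)\xi^2}{1+\xi^2},\qquad \lim_{\sigma\to\infty}\Lambda=\mu. \tag{15}$$

The cubic $p$ is related to this matrix by

$$p(y)=(y-\gamma)\det\bigl(\mathbf M(\sigma_\gamma(y))-y\mathbf I\bigr),\qquad \sigma_\gamma(y)=\frac{\bar\gamma y}{y-\gamma}. \tag{16}$$

For $\gamma<y\le1$, the function $\sigma_\gamma(y)$ is at least one, decreasing in $y$ and nondecreasing in $\gamma$. Since $y_1<\mu$, equation (16) gives $y_1=\Lambda(\sigma_\gamma(y_1))$. By monotonicity, for $\gamma<y\le1$,

$$y_1\le y\iff\Lambda(\sigma_\gamma(y))\le y. \tag{17}$$

**Lemma IV.4.** *Let $\mathbf G\preceq\mathbf G'$ be distinct admissible matrices. If $\Lambda(\sigma)=\Lambda'(\sigma)$ for some $\sigma\ge1$, then (3) holds and $\xi'>\xi$ at this point. Furthermore, $\Lambda'-\Lambda$ is negative on $[1,\sigma)$ and positive on $(\sigma,\infty)$, and $\mu'\ge\mu$.*

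*Proof.* Suppose that $\mathbf G'\ge\mathbf G$ entrywise. The Rayleigh quotients of the positive vector $\psi'$ would then give $\Lambda'>\Lambda$. The reverse inequality is excluded in the same way, so (3) holds.

The eigenvector equations and self-adjointness give

$$\frac{\pi_b\psi_b^2}{\pi_g\psi_g^2}=\frac{M_{gg}-\Lambda}{M_{bb}-\Lambda},$$

where both differences on the right are positive. By (3), this ratio is larger for $\mathbf G'$. Since $\psi_b/\psi_g$ increases with $\xi$, we get $\xi'>\xi$.

By (15), $\Lambda'-\Lambda$ thus has positive slope at each of its zeros. This gives the stated signs, and letting $\sigma\to\infty$ gives $\mu'\ge\mu$. ∎

**Theorem IV.5.** *The decay-optimal choice $K_\infty$ is nondecreasing in $\gamma$ on $(0,\max_K\mu_K)$. It equals $K_{\rm thr}$ near the upper end of this interval.*

*Proof.* Let $K=K_\infty$ at load $\gamma$, put $\sigma_1=\sigma_\gamma(y_1)$, and take any $K'>K$. Then $\Lambda'(\sigma_1)\le y_1=\Lambda(\sigma_1)$. This follows from (17) if $K'$ is stable, and from $\Lambda'<\mu'\le\gamma$ otherwise. By Lemma IV.4, $\Lambda'\le\Lambda$ on $[1,\sigma_1]$.

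At a load $\tilde\gamma<\gamma$, let $\tilde y_1$ and $\tilde\sigma_1$ be the corresponding values for $K$. If $\tilde\sigma_1>\sigma_1$, then $\tilde y_1=\Lambda(\tilde\sigma_1)>y_1$. This would give $\tilde\sigma_1=\sigma_{\tilde\gamma}(\tilde y_1)\le\sigma_\gamma(y_1)=\sigma_1$, a contradiction.

Hence $\Lambda'(\tilde\sigma_1)\le\Lambda(\tilde\sigma_1)=\tilde y_1$. By (17), no $K'>K$ has faster decay than $K$ at load $\tilde\gamma$. This proves monotonicity. Near the maximal load, only throughput-optimal codes are stable, and Corollary IV.2 gives the last assertion. ∎

### C. Dependence on Deadline and Threshold

We now impose the condition $\det\mathbf F\ge0$. By Lemma III.1, it holds exactly when the delay is a mixture of geometric laws. Under this condition, a higher-rate code that wins in tail decay wins at every deadline.

**Lemma IV.6.** *Let $\mathbf G\preceq\mathbf G'$ be admissible, with $\mu,\mu'>\gamma$ and $\det\mathbf F,\det\mathbf F'\ge0$. If $y_1'\ge y_1$, then $T'(n)\le T(n)$ for all $n$.*

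*Proof.* Thinning preserves the determinant condition, because $\mathbf B-\theta\mathbf G'=(1-\theta)\mathbf B+\theta\mathbf F'$ is positive definite for $\theta<1$. As $\theta\mu'\downarrow\gamma$, the root $y_1'$ tends to $\gamma$. We may therefore thin $\mathbf G'$ until $y_1'=y_1$, and we may assume $\mathbf G'\ne\mathbf G$.

Work at $\sigma=\sigma_\gamma(y_1)$, and set

$$u=\mu-y_1=h\xi,\qquad m=M_{bb}-y_1,\qquad \omega=\frac{\nu_2}{\nu_1}=\frac u{y_2-\mu}.$$

Lemma IV.4 gives $u'\ge u$, $\,0<m'<m$ and $\xi'>\xi$. We show that $\omega'\ge\omega$.

Factoring $p$ in the first two identities of (8) gives

$$\frac\omega{\xi^2}=\frac{\mu-y_0}{\mu-\gamma}=1+\frac{\kappa\gamma}{(y_1-\gamma)(y_1-\gamma+u+u/\omega)}. \tag{18}$$

In particular, $\xi^2<\omega$. In the basis $(\mathbf 1,\phi)$, the singular matrix $\mathbf M-y_1\mathbf I$ is $\left[\begin{smallmatrix}u&h\\h&h^2/u\end{smallmatrix}\right]$. By (2), $m=\pi_bu(|\phi_b|-\xi)^2/\xi^2$. Thus (18) can be rearranged as

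$$1+\omega\Bigl(1+\frac{y_1-\gamma}u\Bigr)=\frac{\kappa\gamma\pi_b}{(y_1-\gamma)\,m}\cdot\frac{(|\phi_b|-\xi)^2}{1-\xi^2/\omega}. \tag{19}$$

Next, let $y_*=\mu+h\phi_g=G_{gb}+G_{gg}$, which lies in $(\mu,1)$. The matrix $\mathbf M(\sigma_\gamma(y_*))-y_*\mathbf I$ has negative off-diagonal entries. Its row $g$ sums to zero and its row $b$ has a negative sum, so its determinant is negative. By (16), $p(y_*)<0$. Hence $y_2-\mu>h\phi_g$, that is,

$$\omega<\xi|\phi_b|. \tag{20}$$

Suppose that $\omega'<\omega$. The left side of (19) is then smaller for $\mathbf G'$ than for $\mathbf G$. For the right side, note that $\xi'^2<\omega'<\omega$ and $\xi'<|\phi_b|$. On $[\xi,\xi']$, the function $x\mapsto(|\phi_b|-x)^2/(1-x^2/\omega)$ has logarithmic derivative

$$\frac{2(x|\phi_b|-\omega)}{(|\phi_b|-x)(\omega-x^2)},$$

which is positive by (20). Replacing $\xi$ by $\xi'$, then $\omega$ by $\omega'$, and then $m$ by $m'$ increases the right side at each step. This contradicts (19) for $\mathbf G'$.

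We conclude that $\omega'\ge\omega$, so $\nu_1'\le\nu_1$. Since $\mu'\ge\mu$, equation (10) gives $T'(1)\le T(1)$, which reads

$$\zeta_2'\le\frac{\nu_1-\nu_1'}{\nu_2'}\,\zeta_1+\frac{\nu_2}{\nu_2'}\,\zeta_2 .$$

The right side is a convex combination, and $\zeta_2,\zeta_2'\ge0$. Raising both sides to the power $n$ and applying Jensen's inequality gives $T'(n)\le T(n)$. ∎

**Theorem IV.7.** *Let $K<K'$ and $\mu_K>\gamma$, and suppose that $\det\mathbf F_K,\det\mathbf F_{K'}\ge0$. If $\Pr(D>n)\le\Pr(D'>n)$ for one deadline $n\ge1$, then this holds for all larger deadlines. If $\Pr(Q>\tau)\le\Pr(Q'>\tau)$ for one threshold $\tau\ge0$, then this holds for all larger thresholds.*

*Proof.* We may assume that $K'$ is stable. Put $\delta=T'-T$, and suppose that $\delta(n_1)\ge0>\delta(n_2)$ with $1\le n_1<n_2$. Thin $\mathbf G'$ slightly, and then thin $\mathbf G$ by a sufficiently smaller amount. This arranges that $\delta(n_1)>0>\delta(n_2)$ and that both determinants are positive.

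By (9), $\delta$ now extends to a nonzero linear combination of at most four real exponentials. By Rolle's theorem, it has at most three real zeros.

Since $\delta(n_2)<0$, Theorem IV.1 forces $\mu'>\mu$, so $\delta(1)<0$. Since $\delta(n_1)>0$, Lemma IV.6 forces $y_1'<y_1$, so $\delta$ is eventually positive. Thus $\delta$ vanishes at $0$ and in each of $(1,n_1)$, $(n_1,n_2)$ and $(n_2,\infty)$. This contradiction proves the first claim.

For the second claim, return to the original codes. There is an $n_0\in[1,\infty]$ such that $\delta(n)<0$ for $1\le n<n_0$ and $\delta(n)\ge0$ for $n\ge n_0$. By (7), the hypothesis says that $\sum_n\binom n\tau\bar\gamma^n\delta(n)\ge0$, so $n_0$ is finite. If $n_0\le\tau$, the conclusion is immediate. Otherwise,

$$(\tau+1)\sum_n\binom n{\tau+1}\bar\gamma^n\delta(n)=\sum_n(n-\tau)\binom n\tau\bar\gamma^n\delta(n)\ge(n_0-\tau)\sum_n\binom n\tau\bar\gamma^n\delta(n)\ge0 .$$

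Induction on $\tau$ finishes the proof. ∎

**Corollary IV.8.** *If $\det\mathbf F_K\ge0$ for all $K\le K_{\rm thr}$, then*

$$K_{\rm thr}=K_D(1)\ge K_D(2)\ge\dots\ge K_\infty,\qquad K_{\rm thr}\ge K_Q(0)\ge K_Q(1)\ge\dots\ge K_\infty .$$

*Proof.* By Corollary IV.2, only values $K\le K_{\rm thr}$ compete. Equation (10) identifies $K_D(1)$, and Theorem IV.7 gives monotonicity. By (9), the eventual value of each sequence maximizes $y_1$, so it is at least $K_\infty$. ∎

## V. Examples and Limitations

### A. The Relay-Link Example

The determinant condition has a simple sufficient form. Let $\bar f_{cd}=[\mathbf G_K]_{cd}/B_{cd}$ and $\Omega=B_{bb}B_{gg}/(B_{bg}B_{gb})$. Then $\det\mathbf F_K$ has the sign of

$$\Omega(1-\bar f_{bb})(1-\bar f_{gg})-(1-\bar f_{gb})^2 .$$

Lemma II.1 gives $\bar f_{bb}\le\bar f_{gb}$, and (1) gives $\bar f_{gg}\le\rho_K$. Hence $\det\mathbf F_K\ge0$ whenever

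$$1-\bar f_{gb}\le\Omega\,(1-\rho_K). \tag{21}$$

In particular, $\Omega(1-\rho)^K\ge1$ suffices. This holds for all sufficiently slow channels, and for all sufficiently long mean packet lengths.

The example of [1] has $N=114$, $\alpha=0.02$, $\beta=0.005$, $\varepsilon_b=0.49$, $\varepsilon_g=0.0025$, $\rho=1/195$ and $\gamma=1/4$. We verify (21) for all $K\le87$. Here $\Omega>1.39$, $B_{gb}<0.189$ and $\rho_K<0.361$.

Given $X_0=g$, consider paths that switch once, have between 1 and 40 bad bits, and end with $X_1=b$. Their total probability is at least

$$\sum_{v=1}^{40}\beta(1-\beta)^{114-v}(1-\alpha)^v>0.083 .$$

On each such path, decoding fails with probability at most $\mathbb E\,2^{E-27}\le1.49^{40}\,1.0025^{74}\,2^{-27}<0.08$. Thus $\bar f_{gb}>0.4\rho_K$, and $(1-\bar f_{gb})/(1-\rho_K)<1.34<\Omega$.

The computations in [1] place the throughput optimum at 87. They place the optima for $\tau=5$ and for tail decay at 83. Taking these reported values as given, Corollary IV.8 shows that $K=83$ is optimal for *every* threshold $\tau\ge5$.

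Such insensitivity is special to the parameters. Fix $N\ge2$, $\rho$ and $\varepsilon_g=0$. Let $\mu_K^b$ be the throughput of a channel frozen in state $b$. It has exact order $(1-\varepsilon_b)^K$ as $\varepsilon_b\uparrow1$, so we can fix $\varepsilon_b<1$ for which $K=1$ is its unique maximizer.

Take $\gamma<\min_K\mu_K^b$, and let $\lambda\uparrow1$ with $\pi$ fixed. Then (21) eventually holds, and $p(y)\to(y-\gamma)(y-\mu_K^b)(y-\rho_K)$. Hence $K_\infty=1$ for $\lambda$ near one. On the other hand,

$$\mu_K\to\pi_b\mu_K^b+\pi_g\rho_K,\qquad \Pr(Q>0)\to\gamma\Bigl(\frac{\pi_b}{\mu_K^b}+\frac{\pi_g}{\rho_K}\Bigr).$$

For small $\pi_b$, both limits favor $K=N$. The two sequences in Corollary IV.8 then descend from $N$ all the way to 1.

### B. Alternating Optimal Rates

A short burst that straddles a block boundary can spoil two codewords at once. When such bursts dominate, the parity of the deadline matters.

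**Proposition V.1.** *For every $m$, there is a system satisfying the assumptions of Section II, with $N=2$, such that for $1\le n\le m$,*

$$K_D(n)=K_Q(n)=\begin{cases}2,& n\text{ odd},\\ 1,& n\text{ even}.\end{cases}$$

*Proof.* For small $x>0$, take $\varepsilon_g=0$, $\varepsilon_b=1$, $\beta=x^4$, $1-\alpha=x^2$ and $1-\rho=x^3/2$. Then $\lambda=x^2-x^4>0$. For $e=0,1,2$, we have

$$1-f_1=(x^3/2,\ 1/2+o(1),\ 1),\qquad 1-f_2=(x^6/4,\ 1,\ 1).$$

Expand $q_K(n)=\Pr(S_1=\dots=S_n=0)$ over the $4^n$ state paths. A maximal run of $j$ bad bits contributes a factor $(1+o(1))x^{2j+2}$ and meets at most $\lfloor j/2\rfloor+1$ blocks. Now $2j+2\ge3(\lfloor j/2\rfloor+1)$, with equality only for $j=2$. Using $\pi_b\le2x^4$, we get $q_K(n)\le2(4x^3)^n$.

The terms of order $x^{3n}$ correspond to tilings of the $n$ blocks. For $K=2$, each tile is a pair of blocks straddled by a run of length two. For $K=1$, such a pair has weight $1/4$, and an erasure-free block is an additional tile of weight $1/2$. As $x\to0$,

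$$x^{-3n}q_2(n)\to\mathbb 1\{n\text{ even}\},\qquad x^{-3n}q_1(n)\to c_n,$$

where $c_0=1$, $c_1=1/2$ and $c_n=c_{n-1}/2+c_{n-2}/4$. In particular, $0<c_n<1$ for all $n\ge1$.

For fixed $x$, let $\gamma\downarrow0$. The delay decreases stochastically and $\Pr(Q>0)\le\gamma\,\mathbb ED\to0$, so $T(n)\downarrow q_K(n)$. Dominated convergence in (7) gives

$$\gamma^{-\tau-1}\Pr(Q>\tau)\to\sum_{n\ge\tau}\binom n\tau q_K(n)=q_K(\tau)+O(x^{3\tau+3}).$$

Choosing first $x$ and then $\gamma$ small enough makes all the required comparisons strict. ∎

### C. Channels with Three States

**Proposition V.2.** *There is a system with $N=2$, over a reversible three-state erasure channel with positive eigenvalues, for which $K_{\rm thr}=1$ but $K_Q(\tau)=2$ for all large $\tau$.*

*Proof.* Start with states $b,g$ and parameters $\alpha=0.01$, $\beta=0.03$, $\varepsilon_b=1$, $\varepsilon_g=0$. Add an isolated third state with erasure probability $1/2$, and call the resulting transition matrix $\mathbf P_0$. Let $\pi=(3/16,1/16,3/4)$. For small $x>0$, the matrix $(1-x)\mathbf P_0+x\mathbf 1\pi$ is irreducible and reversible, with positive eigenvalues. Take $\rho=1/2$ and $\gamma=1/6$.

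At $x=0$, the throughputs within the two closed classes are:

| | Class $\{b,g\}$ | Third state |
|---|---|---|
| $K=1$ | $0.125$ | $0.25$ |
| $K=2$ | $0.181875$ | $0.1875$ |

Averaging with weights $1/4$ and $3/4$ shows that $\mu_1>\mu_2>\gamma$ for small $x$.

Define $\mathbf G_K$ and $\mathbf F_K$ using the state at the first bit of each block. Let $\chi_K(z)=a(z)\varrho(\mathbf F_K+\mathbf G_K/z)$, where $\varrho$ is the spectral radius. For an irreducible channel, $\log\chi_K$ is convex in $\log z$, with slope $\gamma-\mu_K$ at $z=1$. For a stable queue, $\Pr(Q>\tau)^{1/\tau}\to1/z_K$, where $z_K>1$ solves $\chi_K(z_K)=1$ [18].

At $x=0$, $\chi_K$ is the maximum of the functions for the two classes. Both entries of the table exceed $\gamma$ for $K=2$, whereas one is below $\gamma$ for $K=1$. So $\chi_2(z)<1<\chi_1(z)$ at some $z>1$. By continuity, this persists for small $x>0$. It follows that $z_1<z<z_2$. ∎

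## VI. Conclusions

For a fixed block length on a Gilbert–Elliott erasure channel with positive memory, the throughput-optimal rate is a ceiling for delay-sensitive design in the model of [1]. Below this ceiling, the decay-optimal rate is nondecreasing in the load. Under the determinant condition, the optimal rate is also nonincreasing in the deadline and the threshold, so agreement at the two ends of a range implies agreement throughout.

The proofs in Section IV use only that each $f_K$ is nonincreasing, nonconstant and less than one, and that $f_{K'}\le_{\rm lr}f_K$ for $K<K'$. They therefore also apply to maximum-distance-separable codes over the corresponding symbol erasure channel.

We have not treated channels with negative memory or comparisons between block lengths. Monotonicity in the load is proved only for tail decay. Whether the determinant condition also gives it at each finite deadline remains open.

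## References

[1] P. Parag, J.-F. Chamberland, H. D. Pfister, and K. R. Narayanan, "On the queueing behavior of random codes over a Gilbert-Elliot erasure channel," in *Proc. IEEE ISIT*, 2010. arXiv:1006.2403.

[2] P. Parag, J.-F. Chamberland, H. D. Pfister, and K. R. Narayanan, "Code-rate selection, queueing behavior, and the correlated erasure channel," *IEEE Trans. Inf. Theory*, vol. 59, no. 1, 2013.

[3] F. Hamidi-Sepehr, H. D. Pfister, and J.-F. Chamberland, "Delay-sensitive communication over fading channel: Queueing behavior and code parameter selection," arXiv:1309.3307.

[4] F. Hamidi-Sepehr, J.-F. Chamberland, and H. D. Pfister, "On the performance of short block codes over finite-state channels in the rare-transition regime," arXiv:1403.7232.

[5] S. Kumar, J.-F. Chamberland, and H. D. Pfister, "First-passage time and large-deviation analysis for erasure channels with memory," arXiv:1208.3235.

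[6] D. Wu and R. Negi, "Effective capacity: A wireless link model for support of quality of service," *IEEE Trans. Wireless Commun.*, vol. 2, 2003.

[7] M. C. Gursoy, "Throughput analysis of buffer-constrained wireless systems in the finite blocklength regime," arXiv:1009.2955.

[8] S. M. Ross, "Average delay in queues with non-stationary Poisson arrivals," *J. Appl. Probab.*, vol. 15, 1978.

[9] C.-S. Chang, X. Chao, and M. Pinedo, "Monotonicity results for queues with doubly stochastic Poisson arrivals: Ross's conjecture," *Adv. Appl. Probab.*, vol. 23, 1991.

[10] N. Bäuerle and T. Rolski, "A monotonicity result for the workload in Markov-modulated queues," *J. Appl. Probab.*, vol. 35, 1998.

[11] S. Asmussen, A. Frey, T. Rolski, and V. Schmidt, "Does Markov-modulation increase the risk?" *ASTIN Bull.*, vol. 25, 1995.

[12] S. Henri, S. Shneer, and P. Thiran, "On the delays in time-varying networks: Does larger service-rate variance imply larger delays?" in *Proc. ACM MobiHoc*, 2018.

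[13] S. Karlin, *Total Positivity*. Stanford Univ. Press, 1968.

[14] P. Milgrom and C. Shannon, "Monotone comparative statics," *Econometrica*, vol. 62, 1994.

[15] R. Haji and G. F. Newell, "A relation between stationary queue and waiting time distributions," *J. Appl. Probab.*, vol. 8, 1971.

[16] U. Yechiali and P. Naor, "Queuing problems with heterogeneous arrivals and service," *Oper. Res.*, vol. 19, 1971.

[17] D. A. Bini, G. Latouche, and B. Meini, *Numerical Methods for Structured Markov Chains*. Oxford Univ. Press, 2005.

[18] P. W. Glynn and W. Whitt, "Logarithmic asymptotics for steady-state tail probabilities in a single-server queue," *J. Appl. Probab.*, vol. 31A, 1994.
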